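\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Reflected and Rescaled Tasks for Invariant Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization asks for a predictor that does well on a task from which
no data have been seen. Rojas-Carulla, Sch\"olkopf, Turner and Peters proved
that regression on an invariant set of predictors minimizes the worst-case
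squared loss over all tasks that share the invariant conditional and have a
density with respect to a product measure $\mu$. They write out the proof for
Lebesgue measure. We show that in this case their main theorem follows from one
reflection of the data and the identity $(a-b)^2+(a+b)^2=2a^2+2b^2$. No
resampling, no limit and no optimality property of conditional means is needed.
A second argument shrinks the predictors outside the invariant set to a point.
It proves the theorem and its nonlinear extension for every $\mu$ in one chain
of three inequalities. The simplification is partial, however: for an arbitrary
$\mu$ our proof is complete, but it is not simpler than the known ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regression model fitted to one distribution can fail on another. One remedy
is to use only predictors whose relation to the target is the same in all
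tasks. A standard justification is Theorem~1 of \citet{rojas2018}, which says
that this choice is optimal when an adversary picks the test task. This note
looks for the most elementary reason why that theorem holds. We first recall
the problem, then review the existing proofs and explain how ours differ.

\subsection{Domain generalization against an adversary}

A task is a distribution $\PP$ of a pair $(\X,Y)\in\R^p\times\R$. The loss of a
function $f:\R^p\to\R$ on a task, and its worst-case loss on a set $\cP$ of
tasks, are
\[
\cE_{\PP}(f)=\E_{\PP}\big(Y-f(\X)\big)^2,
\qquad
W(f)=\sup_{\PP\in\cP}\cE_{\PP}(f).
\]
Both take values in $[0,\infty]$. For $f(\x)=\beta^t\x$ we write
$\cE_{\PP}(\beta)$ and $W(\beta)$. The tasks in $\cP$ share the conditional
distribution of $Y$ given a subvector $\X_{S^*}$, and $\X_N$ denotes the
remaining predictors. The theorem states that the conditional mean of $Y$ given
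$\X_{S^*}$ minimizes $W$.

\subsection{Prior work}\label{sec:prior}

Most proofs use \textbf{resampling} to build a task in which $\X_N$ is useless.
\citet{rojas2018} redraw $\X_N$ independently of $(\X_{S^*},Y)$. They then apply
Fubini's theorem and, for each value of $\X_N$, the optimality of the
conditional mean. \citet[Lemma~3]{toyota2024} argue in the same way.
\citet[Theorem~1]{wang2022} keep $\X$ and redraw $Y$ instead, which gives the
shortest general argument we know of. The existence of a task of this kind is
turned into a hypothesis by \citet{koyama2020},
\citet[Proposition~3.1]{christiansen2021} and \citet{kuehne2026}.

A second approach, for linear models, uses \textbf{unbounded interventions}. If
the second moments of $\X$ can be made arbitrarily large in all directions, the
causal coefficient is the unique minimax solution
\citep[Proposition~3.2]{christiansen2021}.

A third approach uses \textbf{constant predictors}.
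\citet[Appendix~B.6]{arjovsky2021} works with environments in which $\X$ is
constant. The transformations in \citet[Theorem~2]{wang2022} include those that
set $\X_N$ to a constant. Such tasks have no Lebesgue density, so the adversary
of \citet{rojas2018} cannot in general play them. Our shrinking argument starts
from this idea and reaches these tasks as limits.

Finally, \textbf{reversing a correlation} is a familiar way to defeat a
predictor that relies on it \citep[e.g.,][]{veitch2021}. Closest to our
reflection argument is \citet[Appendix~D.3]{yang2026}. In an example with two
predictors, they average the losses of two test mechanisms, one of them with a
flipped sign, and the cross terms cancel. The use of symmetry and convexity in
minimax problems is classical \citep[Chapter~5]{lehmann1998}.

\subsection{Contribution}

The theorems are due to \citet{rojas2018}. We contribute two proofs, which to
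our knowledge have not appeared in this form.

The \textbf{reflection argument} proves the linear theorem for Lebesgue
measure. It replaces $\X$ by $-\X$, keeps the residual, and adds the two
losses. Compared with resampling, it does without the independent copy, the
iterated integral and the optimality of the conditional mean. Compared with
unbounded interventions, it replaces an infinite family of tasks by two tasks
and an exact identity.

The \textbf{shrinking argument} proves the linear and the nonlinear theorem at
full strength, that is, for every product measure $\mu$. For Lebesgue measure
the adversary only changes the units in which $\X_N$ is recorded, and Fatou's
lemma does the rest. For an arbitrary $\mu$, one step borrows the product
density of \citet{rojas2018}. In that generality we fall short of simplifying
the earlier proofs.

\subsection{Organization of the paper}

Section~\ref{sec:main} fixes the assumptions. Section~\ref{sec:DG} states the
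results, and Section~\ref{sec:relation} compares the arguments with resampling
by means of three small examples. Appendix~\ref{app:proofs} contains the proofs
and the nonlinear extension.

\section{Exploiting transformations of the test task}\label{sec:main}

Let $\mu=\mu_1\otimes\dots\otimes\mu_p\otimes\mu_Y$ be a product of
$\sigma$-finite Borel measures on $\R$. The training tasks
$\PP^1,\dots,\PP^D$ have $\mu$-densities and finite variances. We use the
assumptions of \citet{rojas2018}.
\begin{itemize}
\item[(A1)] There are a set $S^*\subseteq\{1,\dots,p\}$ and a Markov kernel $K$
such that, in every training task, $K(\x_{S^*},\cdot)$ is the conditional
distribution of $Y$ given $\X_{S^*}=\x_{S^*}$.
\item[(A1')] The test task has the same conditional distribution $K$.
\item[(A2)] $K(\x_{S^*},\cdot)$ is the distribution of
$\alpha^t\x_{S^*}+\epsilon$, for a fixed vector $\alpha$ and a fixed noise
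variable $\epsilon$ with mean zero and variance
$\sigma^2<\infty$.\footnote{The zero mean is stated in Section~2.2 of
\citet{rojas2018}. It underlies their Equation~(4), which identifies the linear
predictor with the conditional mean. Our proof of Theorem~\ref{thm:linear} uses
(A2) only through this identification.}
\end{itemize}
We fix one version of $K$, with finite means, and write $N$ for the complement
of $S^*$. The set $\cP$ consists of all tasks that have a $\mu$-density and
satisfy (A1').\footnote{One may also require finite variances of the tasks in
$\cP$. All our constructions preserve this property, so the proofs cover both
conventions.}

\subsection{Domain generalization: the worst test task}\label{sec:DG}

\paragraph{The invariant predictor.}
Define
\begin{equation}\label{eq:fstar}
f^*(\x)=\int y\,K(\x_{S^*},dy).
\end{equation}
Under (A2) we have $f^*(\x)=(\beta^*)^t\x$, where $\beta^*_{S^*}=\alpha$ and
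$\beta^*_N=0$. This is the vector that \citet{rojas2018} call
$\beta^{CS(S^*)}$.

\paragraph{Optimality against an adversary.}
The following is their main result.

\begin{theorem}[Adversarial; \citealp{rojas2018}, Theorem~1]\label{thm:linear}
Assume (A1) and (A2). For every product measure $\mu$ as above,
\[
\beta^*\in\argmin_{\beta\in\R^p}\ \sup_{\PP\in\cP}\cE_{\PP}(\beta).
\]
\end{theorem}

Appendix~\ref{app:nonlinear} proves this, together with its nonlinear
extension. The idea is that the adversary can push $\X_N$ towards a point $\z$.
In the limit, a competitor $f$ becomes the function $f(\cdot,\z)$ of $\X_{S^*}$
alone, and no such function beats $f^*$.

\paragraph{Two tasks suffice.}
For Lebesgue measure even less is needed. Given $(\X,Y)\sim\Q$, let
$R=Y-(\beta^*)^t\X$ be the residual of the invariant predictor. The
\emph{reflected task} $\Q'$ is the distribution of
\begin{equation}\label{eq:reflect}
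\X'=-\X,\qquad Y'=(\beta^*)^t\X'+R.
\end{equation}

\begin{proposition}[Reflection]\label{prop:reflection}
Assume (A1) and (A2), and let $\mu$ be Lebesgue measure. If $\Q\in\cP$, then
$\Q'\in\cP$, and for all $\beta\in\R^p$,
\begin{equation}\label{eq:identity}
\frac{\cE_{\Q}(\beta)+\cE_{\Q'}(\beta)}{2}
=\cE_{\Q}(\beta^*)+\E_{\Q}\big((\beta-\beta^*)^t\X\big)^2 .
\end{equation}
In particular, $W(\beta)\ge W(\beta^*)$.
\end{proposition}

The proof is in Appendix~\ref{app:reflection} and does not depend on
Appendix~\ref{app:nonlinear}. Identity~\eqref{eq:identity} also gives
uniqueness. Indeed, $\beta^*$ has loss $\sigma^2$ on every task in $\cP$, and
the last term is positive for $\beta\ne\beta^*$ because $\X$ has a Lebesgue
density. Every other linear predictor is therefore strictly worse than
$\beta^*$ on the first training task or on its reflection.

\subsection{Relation to resampling}\label{sec:relation}

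In the examples below, $p=1$ and $S^*=\emptyset$, so that $Y=\epsilon$ and
$f^*=0$.

\paragraph{Rescaling destroys no information.}
Let $Y$ be uniform on $\{-1,1\}$ and let $X=UY$, where $U$ is uniform on
$[1,2]$ and independent of $Y$. Take for $\mu$ the product of Lebesgue measure
and counting measure on $\{-1,1\}$. Let $\Q_n$ be the distribution of
$(X/n,Y)$. The proof in Appendix~\ref{app:nonlinear} shows that
$\sup_n\cE_{\Q_n}(f)\ge1$ for every continuous $f$. Yet
$Y=\operatorname{sign}(X)$ under each $\Q_n$, and hence under each mixture of
them. So the argument does not pass through a task in which $\X_N$ is useless.
The example also shows its price. It needs the continuity of $f$, which
\citet{rojas2018} assume but which the resampling proofs do not use.

\paragraph{What an arbitrary product measure requires.}
The proof of Proposition~\ref{prop:reflection} never uses that the noise is
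centered, and it forms no product of distributions. A proof for all $\mu$ has
to use both the centering and the product form of $\mu$.
\begin{itemize}
\item[i)] Let $\mu$ be the product of the point mass at $1$ and Lebesgue
measure. Then $X=1$ in every task, and Theorem~\ref{thm:linear} says that
$\E\epsilon^2\le\E(\epsilon-\beta)^2$ for all $\beta$. This is the optimality
of the mean, and it fails if $\E\epsilon\neq0$.
\item[ii)] Let $\mu=\PP^1$ be uniform on $\{(1,1),(-1,-1)\}$, which is not a
product measure. Then $\cP=\{\PP^1\}$, and $\beta=1$ has loss $0$ while
$\beta^*=0$ has loss $1$.
\end{itemize}
The resampling proofs use little beyond these two facts. This suggests, though
it does not prove, that there is little room to shorten them in full
generality.

\section{Conclusions and further directions}

For tasks with Lebesgue densities, the invariant linear predictor is minimax
because the set of test tasks is closed under a reflection that fixes its
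residual. For every product measure, the invariant predictor is minimax among
continuous functions because the other predictors can be shrunk to a point.

In the Lebesgue case, both arguments use only linear images of a given task.
They therefore apply to every subset of $\cP$ that is closed under the
reflection~\eqref{eq:reflect} or under rescaling of $\X_N$, respectively. It
would be interesting to know which other small families of transformations
already make the invariant predictor optimal.

\appendix
\section{Proofs}\label{app:proofs}

This appendix gives the shrinking argument, in its nonlinear form, and then the
reflection argument.

\subsection{Theorem~\ref{thm:linear} and its nonlinear extension}
\label{app:nonlinear}

\begin{theorem}[\citealp{rojas2018}, Theorem~4]\label{thm:nonlinear}
Assume (A1). For every product measure $\mu$ as in Section~\ref{sec:main} and
every continuous $f:\R^p\to\R$, we have $W(f^*)\le W(f)$.
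\end{theorem}

Thus $f^*$ minimizes $W$ over any class of continuous functions that contains
it. Under (A2) the linear functions form such a class, which gives
Theorem~\ref{thm:linear}.

\begin{proof}
Let $(\X,Y)\sim\Q\in\cP$, with density $q$. We first choose a point $\z$ and
random vectors $\Z_n\to\z$ such that $(\X_{S^*},\Z_n,Y)$ has a $\mu$-density.

If $\mu_j$ is Lebesgue measure for all $j\in N$, take $\z=0$ and
$\Z_n=\X_N/n$. For any other $\mu$, take $\z$ in the support of $\X_N$, and let
$B_n$ be the open ball of radius $1/n$ around $\z$. Draw $\Z_n$, independently
of $(\X,Y)$, from the distribution of $\X_N$ given $\X_N\in B_n$. In terms of
the marginals of $q$, the required density is
$q(\x_{S^*},y)\,q(\x_N)\,\mathbf{1}_{B_n}(\x_N)/\Q(\X_N\in B_n)$.

The pair $(\X_{S^*},Y)$ is unchanged, so the distribution of
$(\X_{S^*},\Z_n,Y)$ lies in $\cP$. Hence
\[
\cE_{\Q}(f^*)
\;\le\;\E\big(Y-f(\X_{S^*},\z)\big)^2
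\;\le\;\liminf_{n\to\infty}\,\E\big(Y-f(\X_{S^*},\Z_n)\big)^2
\;\le\;W(f).
\]
The first inequality holds because, given $\X_{S^*}$, the prediction
$f(\X_{S^*},\z)$ is a constant, and no constant has a smaller expected squared
error than the mean~\eqref{eq:fstar}. The second is Fatou's lemma, combined
with the continuity of $f$. The third is the definition of $W$. Now take the
supremum over $\Q\in\cP$.
\end{proof}

Discrete predictors need no independent draw either. Suppose that each $\mu_j$,
$j\in N$, is Lebesgue measure or has an atom $a_j$. Then one obtains $\Z_n$ by
dividing the coordinates of the first kind by $n$ and setting the others to
$a_j$. Setting $X_j$ to $a_j$ leaves a $\mu$-density, namely the marginal
density of the remaining variables times
$\mathbf{1}\{x_j=a_j\}/\mu_j(\{a_j\})$.

\subsection{Proof of Proposition~\ref{prop:reflection}}\label{app:reflection}

\begin{proof}
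By (A2), a task lies in $\cP$ exactly when it has a density and its residual
$R$ is independent of $\X_{S^*}$ and distributed as $\epsilon$. The
map~\eqref{eq:reflect} is linear and invertible, keeps $R$, and changes only
the sign of $\X_{S^*}$. So $\Q'\in\cP$.

Put $\Delta=(\beta-\beta^*)^t\X$. Then $Y-\beta^t\X=R-\Delta$ and
$Y'-\beta^t\X'=R+\Delta$. Taking expectations in
\[
\tfrac12\big[(R-\Delta)^2+(R+\Delta)^2\big]=R^2+\Delta^2
\]
gives~\eqref{eq:identity}. Its left side is at most $W(\beta)$, so
$W(\beta)\ge\cE_{\Q}(\beta^*)$ for every $\Q\in\cP$.
\end{proof}

\end{document}
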